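# Design-free lower bounds for high-dimensional regression with non-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** With Gaussian predictors and log-concave errors, the best regression M-estimator has asymptotic error $r_{\rm opt}$, the smallest root of $r^2I_\epsilon(r)=p/n$. We ask whether another design can do better. For self-decomposable errors with bounded density and finite variance, we prove a finite-sample inequality that holds for every design and every equivariant predictor. It implies that asymptotically normal prediction errors have standard deviation at least $r_{\rm opt}$. For a subclass containing the double-exponential and logistic laws, normality is not needed: under an explicit bowl-shaped loss, no design and no equivariant predictor of finite variance improves on $\mathcal N(0,r_{\rm opt}^2)$. Under squared error the answer can change. For standard exponential errors, the minimax risk of the fitted values is at least $(p/n)^2$, with equality exactly for the balanced one-way layout, which beats $r_{\rm opt}^2$ by about 18% as $p/n\to0$. For uniform errors, no design improves the prediction risk $r_{\rm opt}^2$ by more than 0.82% in that limit.

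optimal design | self-decomposability | entropy

In this article we study how far the choice of design can reduce the error of a regression with many predictors, when the error distribution is known. Bean, Bickel, El Karoui, and Yu (1) found the best convex objective for Gaussian predictors. Their argument rests on the inequality $p/n\le r^2I_\epsilon(r)$, where $r$ is the limiting estimation error and $I_\epsilon(r)$ is the Fisher information of the errors after Gaussian noise of variance $r^2$ has been added. They obtain it from a system of equations (2) that is known to fail for other designs. The inequality, however, involves the design only through $p/n$. We ask whether it is a constraint that every design must obey.

Later work proved the equations under various conditions (3–6) and computed Bayes risks for random designs (7). These results evaluate given families of designs. The closest result we know that optimizes over all designs is due to Mourtada (8). He showed that for Gaussian errors no distribution of the predictors is asymptotically better than the Gaussian one. His proof uses the explicit risk of least squares, which has no counterpart for other error laws.

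For nonregular errors, Lin, Martin, and Yang (9) choose designs in fixed dimension by optimizing a Hellinger lower bound. Yi and Neykov (10) studied uniform errors in growing dimension. A lower bound of order $p/n$ for that problem was obtained recently by Compton and Schramm (11), for Gaussian predictors and with an unspecified constant. Our bounds hold for every design, and their constants are sharp or, for uniform errors, within 1% of the Gaussian benchmark as $p/n\to0$.

The method is to compute the entropy lost by the residuals when the errors are shrunk, and to divide that loss among the observations. This is in the spirit of the area theorem of coding theory (12).

*Background and Main Results* states the general bounds. *Comparing Designs* treats four error laws. The proofs are in *Derivations*.

## Background and Main Results

We observe
$$Y_i=X_i'\beta_0+\epsilon_i,\qquad i=1,\dots,n,$$
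where the errors are independent copies of a variable $\epsilon$ with known density $f$. The design $X$ is any $n\times p$ matrix of rank $p$, with $1\le p<n$. It may be random, in which case it is independent of the errors.

A *prediction rule* gives, for each $i$, an estimate $T_i$ of $X_i'\beta_0$ computed from $X$ and $(Y_j)_{j\ne i}$. It is *equivariant* if
$$T_i(Y+Xb)=T_i(Y)+X_i'b\quad\text{for all } b\in\mathbb R^p .$$
Unpenalized M-estimators, convex or not, give such rules, and so do rank estimators and the Pitman estimator.

Put $S_i=X_i'\beta_0-T_i$, and let $\nu_i$ be its law given $X$. Let $N$ be an independent uniform index, and let $\nu$ be the unconditional law of
$$S=S_N .$$
For independent, identically distributed rows and a common estimator, $S$ is the error made at a new point after training on $n-1$ observations.

**The Gaussian Benchmark.** Throughout, $Z$ is a standard normal variable independent of everything else. Let $f_r$ be the density of $rZ+\epsilon$, and set
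$$u_r=-\log f_r,\qquad I_\epsilon(r)=\int (u_r')^2f_r,\qquad \xi(r)=r^2I_\epsilon(r),\qquad \xi(0)=0 .$$
The function $\xi$ is continuous, takes values in $[0,1]$, and tends to 1 at infinity. As in ref. 1, put
$$r_{\rm opt}(\kappa)=\min\{r:\xi(r)=\kappa\},\qquad 0<\kappa<1.$$
Thus $\xi(r)\ge\kappa$ implies $r\ge r_{\rm opt}(\kappa)$.

For Gaussian predictors, log-concave errors, and $p/n\to\kappa$, the objective $\rho_{\rm opt}$ of ref. 1 gives
$$S\Rightarrow\mathcal N\big(0,r_{\rm opt}^2(\kappa)\big),$$
subject to the regularity conditions under which the equations of ref. 2 have been proved (3–6). We use this fact only to interpret our bounds. None of our proofs depends on it.

**The Error Distributions.** Our general results use the following assumption.

**(SD)** *The error $\epsilon$ has a bounded density and finite variance, and it is self-decomposable: for each $c\in(0,1)$ we can write*
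$$\epsilon= c\epsilon'+\zeta \qquad [1]$$
*with $\epsilon'$ distributed as $\epsilon$ and $\zeta$ independent of $\epsilon'$.*

The Gaussian, double-exponential, logistic, exponential, and Gumbel laws satisfy (SD), as does Student's law with more than two degrees of freedom (13).

Write ${\rm MI}$ for mutual information and $h$ for differential entropy. If $S$ has law $\mu$ and is independent of $(\epsilon',\zeta)$, define
$$J_c(\mu)={\rm MI}(\zeta;\,S+\epsilon).$$
When $S$ has finite variance, $J_c(\mu)=h(S+\epsilon)-h(S+c\epsilon)$.

**Main Results.** The basic inequality is nonasymptotic.

**Theorem 1.** *Assume (SD). For every design, every equivariant prediction rule, and every $c\in(0,1)$,*
$$\boxed{J_c(\nu)\le \mathbf E\,J_c(\nu_N)\le\Big(1-\frac pn\Big)\log\frac1c .}\qquad [2]$$

For a normal law, the limit $c\to1$ in Eq. **2** is the inequality of ref. 1.

**Theorem 2.** *Assume (SD). Consider any sequence of designs and equivariant prediction rules with $p/n\to\kappa\in(0,1)$.*

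*(i) If $S\Rightarrow\mathcal N(0,r^2)$, then $r^2I_\epsilon(r)\ge\kappa$, and so $r\ge r_{\rm opt}(\kappa)$.*

*(ii) Suppose that $f$ is also log-concave. Let $r_i=r_i(X)\ge0$ satisfy $\mathbf E\,d\big(\nu_N,\mathcal N(0,r_N^2)\big)\to0$, where $d$ is the Lévy distance. Then $\liminf\mathbf E\,r_N^2\ge r_{\rm opt}^2(\kappa)$.*

So $r_{\rm opt}$ bounds all asymptotically normal equivariant procedures, even when we choose the design as well as the estimator. Part (ii) shows that rows of unequal precision do not help on average.

For a smaller class of errors we can drop normality. Define
$$\ell_r(s)=\mathbf E\Big[s\,u_r'(s+\epsilon)+r^2u_r''(s+\epsilon)-r^2u_r'(s+\epsilon)^2\Big].\qquad [3]$$

**Theorem 3.** *Assume (SD). Suppose that $f$ is even, positive, and log-concave, and that $\psi=-f'/f$ is concave on $(0,\infty)$. For each $r>0$, the function $\ell_r$ is even, nondecreasing in $|s|$, and unbounded, and $\mathbf E\,\ell_r(rZ)=\xi(r)$. For every design and every equivariant prediction rule with $\mathbf ES^2<\infty$,*
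$$\mathbf E\,\ell_r(S)\ge p/n .$$
*In particular, for $r=r_{\rm opt}(p/n)$ we have $\mathbf E\,\ell_r(S)\ge\mathbf E\,\ell_r(rZ)$.*

The Gaussian, double-exponential, and logistic laws satisfy these assumptions. One consequence does not mention the loss at all.

**Corollary 1.** *Let the errors be as in Theorem 3, and take any design and any equivariant prediction rule. Suppose that normal-theory intervals of scale $r>0$ are valid on average at every level, that is,*
$$P(|S|\le rz)\ge P(|Z|\le z)\quad\text{for all }z>0.$$
*Then $r\ge r_{\rm opt}(p/n)$.*

Indeed, Theorem 3 gives $p/n\le\mathbf E\,\ell_r(S)\le\mathbf E\,\ell_r(rZ)=\xi(r)$.

**Limitations.** Equivariance excludes shrinkage estimators. The minimax bounds of the next section do not have this restriction. Some log-concave laws, such as the uniform, are not self-decomposable, and we do not know whether Theorem 2 holds for all log-concave laws. The loss $\ell_r$ depends on the error law and on $r$. Under squared error we determine the best design exactly for exponential errors, but not for double-exponential or uniform errors.

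## Comparing Designs

**The Case of Gaussian Errors.** If $\epsilon\sim\mathcal N(0,\sigma^2)$, then
$$\ell_r(s)=\frac{\sigma^2s^2+r^4}{(\sigma^2+r^2)^2}.$$
Theorem 3 becomes $\mathbf ES^2\ge\sigma^2p/(n-p)$. This is Mourtada's bound (8) for $n-1$ training observations, so Theorem 3 extends that bound to non-Gaussian errors.

**The Case of Double-Exponential Errors.** For $f(x)=e^{-|x|}/2$, the function $f_r-f_r''$ is the $\mathcal N(0,r^2)$ density $\phi_r$. Hence
$$\ell_r(s)=\mathbf E\big[s\,u_r'(s+\epsilon)+r^2(\phi_r/f_r)(s+\epsilon)\big]-r^2,$$
a smooth loss that grows like $|s|$.

Take $p/n=1/2$. The Cramér–Rao inequality only rules out prediction errors with standard deviation below 1, and least squares with equal leverages gives $\sqrt2$. Ref. 1 reports $r_{\rm opt}\simeq1.35$. By Corollary 1, no design of any size admits equivariant normal-theory intervals that are valid at every level and have scale below $r_{\rm opt}$.

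**The Case of Exponential Errors.** The normality assumption in Theorem 2 cannot simply be removed. Call $X$ a *balanced one-way layout* if its column space is spanned by the indicators of $p$ disjoint groups, each of size $k=n/p$.

**Theorem 4.** *Let $f(x)=e^{-x}$ for $x>0$. For every fixed design,*
$$\inf_{\hat\beta}\sup_{\beta_0}\ \frac1n\mathbf E\|X(\hat\beta-\beta_0)\|^2\ \ge\ \Big(\frac pn\Big)^2,$$
*with equality if and only if $X$ is a balanced one-way layout. The same lower bound holds for $\sup_{\beta_0}\mathbf ES^2$, for every prediction rule.*

To compare this with the benchmark, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\gamma=\int_{-\infty}^\infty\frac{\phi^2}{\Phi}\simeq0.9032 .$$
We show below that $r_{\rm opt}(\kappa)>\kappa/\gamma$, and that the ratio of the two sides tends to 1 as $\kappa\to0$.

In the one-way layout, predict by the minimum of the other responses in the group, minus $1/(k-1)$. This gives $\mathbf ES^2=1/(k-1)^2$, which is smaller than $r_{\rm opt}^2(1/k)$ for every $k\ge11$. The ratio tends to $\gamma^2\simeq0.816$, and by Theorem 4 no design has a smaller limiting ratio. Categorical predictors, which the analysis of ref. 1 leaves out, are thus the best ones here.

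**The Case of Uniform Errors.** With two endpoints, the comparison goes the other way.

**Theorem 5.** *Let $\epsilon$ be uniform on $(-1,1)$. For every design and every prediction rule,*
$$\sup_{\beta_0}\mathbf ES^2\ \ge\ \frac{12}{\pi^2}\Big(\frac pn\Big)^2 .$$

Again $r_{\rm opt}(\kappa)\sim\kappa/\gamma$ as $\kappa\to0$. The bound is therefore asymptotic to $12\gamma^2/\pi^2\simeq0.9918$ times $r_{\rm opt}^2$. By contrast, the one-way layout with its best equivariant predictor, the midrange, has risk $2/(k(k+1))$.

**Table 1. Limit of $(n/p)^2$ times the squared prediction error as $p/n\to0$**

| Errors | Lower bound for all designs | One-way layout | Benchmark $r_{\rm opt}^2$ |
|---|---|---|---|
| Exponential | 1 | 1 | 1.2258 |
| Uniform | 1.2159 | 2 | 1.2258 |

## Derivations

We condition on $X$ when it is random. Let $L$ be the column space of $X$, and let $A$ be an $(n-p)\times n$ matrix with kernel $L$. Write $\boldsymbol\epsilon=(\epsilon_1,\dots,\epsilon_n)'$ and
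$$W=AY=A\boldsymbol\epsilon .$$
A statistic that is invariant under $Y\mapsto Y+Xb$ is a function of $W$. The standard facts we use are collected in *Appendix: Reminders*.

**Dividing the Entropy of the Residuals.** We prove Theorem 1. Decompose each error independently as in Eq. **1**, so that
$$W=cA\boldsymbol\epsilon'+A\boldsymbol\zeta .$$
Some $n-p$ columns of $A$ form an invertible matrix, so $W$ has a bounded density. It also has finite variance, and hence $h(W)$ is finite. Since $A\boldsymbol\epsilon'$ has the law of $W$,
$${\rm MI}(\boldsymbol\zeta;W)=h(W)-h(cA\boldsymbol\epsilon')=(n-p)\log(1/c).$$
The $\zeta_i$ are independent, so
$$\sum_{i=1}^n{\rm MI}(\zeta_i;W)\le(n-p)\log(1/c).\qquad [4]$$

By equivariance, $Y_i-T_i=S_i+\epsilon_i$ is a function of $W$. Moreover, $S_i$ depends only on the other errors, so it is independent of $(\epsilon_i',\zeta_i)$. Data processing gives
$$J_c(\nu_i)={\rm MI}(\zeta_i;S_i+\epsilon_i)\le{\rm MI}(\zeta_i;W).$$
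Averaging over $i$ and $X$ proves the second inequality in Eq. **2**. The first is the convexity of mutual information in the channel. ∎

**Normal Prediction Errors.** Since $h(rZ+c\epsilon)=h(rZ/c+\epsilon)+\log c$, de Bruijn's identity gives, for $r\ge0$,
$$J_c\big(\mathcal N(0,r^2)\big)=\int_1^{1/c}\big[1-\xi(ar)\big]\frac{da}a .\qquad [5]$$
The functional $J_c$ is lower semicontinuous under weak convergence. In the setting of Theorem 2(i), Theorem 1 therefore bounds Eq. **5** by $(1-\kappa)\log(1/c)$. Divide by $\log(1/c)$ and let $c\to1$ to get $\xi(r)\ge\kappa$. This proves part (i).

Part (ii) needs a concavity property. The Hessian comparison in its proof was used by Toscani (14).

**Lemma 1.** *If (SD) holds and $f$ is log-concave, then $\Xi(t)=\xi(\sqrt t)$ is concave and nondecreasing on $[0,\infty)$.*

*Proof.* For $t>0$, let $e^{-v_t}$ be the density of $U_t=Z+\epsilon/\sqrt t$. The formula for the derivative of Fisher information gives
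$$\Xi(t)-t\,\Xi'(t)=K(t),\qquad K(t)=\mathbf E\big[v_t''(U_t)^2\big].$$
Thus $t\,\Xi''=-K'$, and it suffices to show that $K$ is nondecreasing.

Let $s<t$. By Eq. **1** with $c=\sqrt{s/t}$, we can realize $U_s$ as $U_t$ plus an independent variable. Differentiating this convolution twice,
$$v_s''(U_s)=\mathbf E\big[v_t''(U_t)\mid U_s\big]-{\rm var}\big(v_t'(U_t)\mid U_s\big).$$
The left side is nonnegative by log-concavity. Hence
$$0\le v_s''(U_s)\le\mathbf E[v_t''(U_t)\mid U_s],$$
and Jensen's inequality gives $K(s)\le K(t)$. Finally, a nonnegative concave function on $[0,\infty)$ is nondecreasing. ∎

To prove part (ii), we may assume that $\tau=\liminf\mathbf E r_N^2$ is finite. Pass to a subsequence along which $\mathbf Er_N^2\to\tau$ and $r_N\Rightarrow R$. Then $\mathbf ER^2\le\tau$, and the random law $\nu_N$ converges in distribution to the random law $\mathcal N(0,R^2)$. As $J_c$ is nonnegative and lower semicontinuous, Theorem 1 gives
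$$\mathbf E\,J_c\big(\mathcal N(0,R^2)\big)\le(1-\kappa)\log(1/c).$$
Let $c\to1$, using Eq. **5** and bounded convergence. With Lemma 1, we get
$$\kappa\le\mathbf E\,\Xi(R^2)\le\Xi(\tau),$$
so $\tau\ge r_{\rm opt}^2(\kappa)$. ∎

**From Entropy to a Loss Function.** We turn to Theorem 3. Since $f$ is even and log-concave,
$$0\le u_r''\le r^{-2},\qquad |u_r'(y)|\le|y|/r^2 .$$
These bounds justify the differentiations under expectation signs below.

Fix $r$ and $c$, let $e^{-v}$ be the density of $rZ+c\epsilon$, and put
$$g_c(s)=\mathbf E\big[u_r(s+\epsilon)-v(s+c\epsilon)\big].$$
If $S\sim\nu$ has finite variance, then, with $D$ denoting relative entropy,
$$J_c(\nu)=\mathbf E g_c(S)+D(S+c\epsilon\,\|\,rZ+c\epsilon)-D(S+\epsilon\,\|\,rZ+\epsilon).$$
All terms are finite. Adding the independent variable $\zeta$ cannot increase relative entropy, so Theorem 1 gives
$$\mathbf E g_c(S)\le J_c(\nu)\le(1-p/n)\log(1/c).\qquad [6]$$

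By scaling, $v(s+c\epsilon)=u_{r/c}(s/c+\epsilon)+\log c$. The heat equation reads $r\,\partial_ru_r=r^2\big(u_r''-(u_r')^2\big)$. Therefore
$$a\,\partial_a\,\mathbf E\,u_{ar}(as+\epsilon)=\ell_{ar}(as),$$
and
$$g_c(s)=\int_1^{1/c}\big[1-\ell_{ar}(as)\big]\frac{da}a.\qquad [7]$$
For $1\le a\le2$, $|\ell_{ar}(as)|$ is at most a constant times $1+s^2$. Dividing Eq. **6** by $\log(1/c)$ and letting $c\to1$ gives $\mathbf E\,\ell_r(S)\ge p/n$.

Next let $y=rZ+\epsilon$. Integration by parts gives
$$\mathbf E[rZ\,u_r'(y)]=r^2\mathbf Eu_r''(y)=r^2\mathbf E[u_r'(y)^2]=\xi(r).$$
So $\mathbf E\,\ell_r(rZ)=\xi(r)$.

**The Shape of the Loss.** The next lemma is a reversed form of the Griffiths–Hurst–Sherman inequality for one variable (15).

**Lemma 2.** *Under the assumptions of Theorem 3, $u_r''$ is nonincreasing on $[0,\infty)$.*

*Proof.* Fix $y\ge0$. Let $\pi$ be the conditional density of $\epsilon$ given $rZ+\epsilon=y$, and let $m\ge0$ be its mean. Then $-r^6u_r'''(y)$ is the third central moment of $\pi$, which we must show is nonnegative.

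The function $\Delta(z)=\log\pi(m+z)-\log\pi(m-z)$ has derivative
$$\Delta'(z)=2(y-m)/r^2-\psi(m+z)-\psi(m-z).$$
The sum $\psi(m+z)+\psi(m-z)$ is nonincreasing in $z>0$. For $z<m$ this is concavity. For $z>m$ the sum equals $\psi(z+m)-\psi(z-m)$, an increment of a concave function. Any jump at $z=m$ is downward.

So $\Delta$ is convex on $[0,\infty)$, with $\Delta(0)=0$. It follows that $B(z)=\pi(m+z)-\pi(m-z)$ changes sign at most once, from negative to positive. Also $\int_0^\infty zB(z)\,dz=0$, because $m$ is the mean. Either $B=0$, or it changes sign at some $z_0$, and then
$$\int_0^\infty z^3B(z)\,dz=\int_0^\infty z(z^2-z_0^2)B(z)\,dz\ge0.\qquad ∎$$

The lemma also applies to $v$, since $c\epsilon$ satisfies the same assumptions. Put
$$M(y,x)=\tfrac12[v(y+x)+v(y-x)]-v(y),\qquad H(y,x)=\tfrac12[v(y+x)-v(y-x)].$$
As a function of $y$, $M$ is the convolution of $v''$ with $\frac12(|x|-|\cdot|)_+$. It is therefore even and nonincreasing in $|y|$. Since $v$ is even and convex, $|H|$ is nondecreasing in $|y|$.

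The variable $\zeta$ is symmetric, and $e^{-u_r(y)}=\mathbf Ee^{-v(y-\zeta)}$. Hence
$$e^{v(y)-u_r(y)}=\mathbf E\big[e^{-M(y,\zeta)}\cosh H(y,\zeta)\big],$$
which shows that $u_r-v$ is nonincreasing in $|y|$. By Eq. **1**,
$$g_c(s)=\mathbf E\,(u_r-v)(s+\epsilon)+\mathbf E\,M(s+c\epsilon',\zeta).$$
By Anderson's lemma, both terms are even and nonincreasing in $|s|$. Eq. **7** gives $\ell_r=1-\lim_{c\to1}g_c/\log(1/c)$, so $\ell_r$ is even and nondecreasing in $|s|$.

It remains to see that $\ell_r$ is unbounded. Let $m(y)=y-r^2u_r'(y)=\mathbf E[\epsilon\mid rZ+\epsilon=y]$. Eq. **3** and the bounds on $u_r''$ give
$$\ell_r(s)\ge\mathbf E\big[(u_r'm)(s+\epsilon)\big]-\mathbf E\big[\epsilon\,u_r'(s+\epsilon)\big]\ge\mathbf E\big[(u_r'm)(s+\epsilon)\big]-{\rm var}(\epsilon)/r^2 .$$
Both $u_r'$ and $m$ are odd, nondecreasing, and nonzero, and $m$ is unbounded because $f$ has full support. So $u_r'm$ is nonnegative and tends to infinity. This completes the proof of Theorem 3. ∎

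**The Bound for Exponential Errors.** Here $\zeta$ is 0 with probability $c$ and standard exponential otherwise. Thus
$${\rm MI}(\zeta_i;W)\ge(1-c)\int_0^\infty e^{-a}D\big(P_{W\mid\zeta_i=a}\,\|\,P_W\big)\,da .$$
Given $\zeta_i=a$, the $i$th error is $c\epsilon_i'+a$. By lack of memory, $P_{W\mid\zeta_i=a}$ converges weakly to $P_{W\mid\epsilon_i>a}$ as $c\to1$. The density of this limit with respect to $P_W$ is $e^aG_i(a)$, where
$$G_i(a)=P(\epsilon_i>a\mid W).$$
Lower semicontinuity, Fatou's lemma, and $\mathbf EG_i(a)=e^{-a}$ give
$$\liminf_{c\to1}\frac{{\rm MI}(\zeta_i;W)}{\log(1/c)}\ge\int_0^\infty\mathbf E\big[G_i(a)\big(a+\log G_i(a)\big)\big]da=1-\mathbf E\,C_i .$$
Here $C_i=-\int_0^\infty G_i\log G_i$ is the cumulative residual entropy (16) of $\epsilon_i$ given $W$. Eq. **4** now gives $p\le\sum_i\mathbf EC_i$.

Let $\sigma_i^2={\rm var}(\epsilon_i\mid W)$. We recall the proof of the known bound $C_i\le\sigma_i$. The conditional law of $\epsilon_i$ is either a point mass, in which case both sides vanish, or continuous. In the second case $E_i=-\log G_i(\epsilon_i)$ is standard exponential given $W$, and
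$${\rm cov}(\epsilon_i,E_i\mid W)=\int_0^\infty\mathbf E\big[(E_i-1)1_{\{\epsilon_i>a\}}\mid W\big]da=C_i .$$
By the Cauchy–Schwarz inequality, $C_i\le\sigma_i$, with equality in this case only for a shifted exponential law. We conclude that
$$\frac pn\le\frac1n\sum_i\mathbf E\sigma_i\le\Big(\frac1n\sum_i\mathbf E\sigma_i^2\Big)^{1/2}.\qquad [8]$$

The last average is the minimax risk for the fitted values. Prediction rules are particular estimators of those values, so the lower bound applies to them too. In a balanced one-way layout, the group minimum minus $1/k$ has risk $1/k^2$, so equality holds.

**Uniqueness of the Optimal Design.** Suppose that the minimax risk equals $\kappa^2$, where now $\kappa=p/n$. All the inequalities leading to Eq. **8** are then equalities. So, almost surely, each $\epsilon_i$ is conditionally a shifted exponential variable with standard deviation $\kappa$.

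Given $W=w$, the vector $\boldsymbol\epsilon$ has density proportional to $\exp(-\sum_ie_i)$ on the polyhedron
$$K_w=\{e\ge0:Ae=w\}.$$
Let $a_i(w)=\min_{e\in K_w}e_i$. Then $\mathbf E[\boldsymbol\epsilon\mid W]=a(W)+\kappa\mathbf 1$, and applying $A$ gives
$$Aa(w)+\kappa A\mathbf 1=w$$
for almost every $w$ in the cone $A\mathbb R_+^n$. Each $a_i$ is the value of a linear program and is continuous on that cone, so the identity holds on all of it.

At $w=0$ we have $a(0)=0$, so $A\mathbf 1=0$. Two things follow. The cone $A\mathbb R^n_+$ is the whole space, and $a(w)$ belongs to $K_w$. Thus every $K_w$ has a coordinatewise least element, and
$$K_w=a(w)+L_+,\qquad L_+=L\cap\mathbb R^n_+ .$$

For $l,l'\in L$, the set of their common upper bounds in $L$ is a translate of some $K_w$, so it has a least element. Hence $L$ is a vector lattice. By Yudin's theorem, $L_+$ is generated by a basis $b_1,\dots,b_p$ of $L$. Scale each $b_j$ so that its coordinates sum to 1. Then, given $W$,
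$$\boldsymbol\epsilon=a(W)+\sum_{j=1}^p\eta_jb_j,$$
with independent standard exponential variables $\eta_j$.

The mean and variance of coordinate $i$ give $\sum_jb_{ji}=\kappa$ and $\sum_jb_{ji}^2=\kappa^2$. The entries are nonnegative, so exactly one $b_{ji}$ is nonzero, and it equals $\kappa$. The vectors $b_j/\kappa$ are therefore indicators of disjoint groups of size $1/\kappa$. This proves Theorem 4. ∎

**The Bound for Uniform Errors.** It suffices to treat an equivariant rule with finite variance. In place of Eq. **4** we use a count of degrees of freedom.

Let $F$ be the indicator of the cube $(-1,1)^n$. For $e$ in the cube, put
$$\delta(e)=e-\frac{\int_L(e+l)F(e+l)\,dl}{\int_LF(e+l)\,dl},$$
so that $\delta(\boldsymbol\epsilon)=\boldsymbol\epsilon-\mathbf E[\boldsymbol\epsilon\mid W]$. By Prékopa's theorem, the denominator and the integrals $\int_L(1+e_j+l_j)F(e+l)\,dl$ are positive log-concave functions on the cube. Hence $\delta$ is locally Lipschitz.

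The map $\delta$ takes values in $L$, and $\delta(e+l)=\delta(e)+l$ for $l\in L$. Its Jacobian is therefore a projection onto $L$, so
$$\sum_{i=1}^n\partial_i\delta_i=p\quad\text{almost everywhere}.\qquad [9]$$

Fix $i$ with $X_i\ne0$; if $X_i=0$, then $\delta_i=0$. Let $W_{(i)}$ be the least-squares residual vector of the other $n-1$ observations. Knowing $W$ is equivalent to knowing $W_{(i)}$ and $S_i+\epsilon_i$.

Condition on $W_{(i)}$. Then $S_i$ is an affine function of a uniform point in a polytope, so it has a continuous law on a bounded interval. Let $q$ be its quantile function, and let $S'$ be an independent copy of it. Since $\epsilon_i$ is uniform and independent of $S_i$,
$$\delta_i=g(S_i+\epsilon_i)-S_i,\qquad g(y)=\mathbf E\big[S'\ \big|\ |S'-y|<1\big].$$
The function $g$ is nondecreasing, and for $|y-s|<1$,
$$\mathbf E[S'\mid S'<s]\le g(y)\le\mathbf E[S'\mid S'>s].$$
Integrating $\partial_i\delta_i$ first over $\epsilon_i$ and then over $S_i$ gives
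$$\begin{aligned}\mathbf E[\partial_i\delta_i\mid W_{(i)}]&\le\frac12\int_0^1\Big(\frac1{1-t}\int_t^1q-\frac1t\int_0^tq\Big)dt\\&=\frac12\int_0^1q(t)\log\frac t{1-t}\,dt\\&\le\frac{\pi}{\sqrt{12}}\,\mathbf E[S_i^2\mid W_{(i)}]^{1/2}.\end{aligned}$$
The last step is the Cauchy–Schwarz inequality, with $\int_0^1\log^2\frac t{1-t}\,dt=\pi^2/3$. It expresses a known extremal property of the logistic law (17).

Summing over $i$ and using Eq. **9** and Jensen's inequality, we obtain
$$\frac pn\le\frac{\pi}{\sqrt{12}}\,(\mathbf ES^2)^{1/2}.$$
This proves Theorem 5. ∎

**The Benchmark for Small $p/n$.** Let $\lambda=\phi/\Phi$, so that $\gamma=\mathbf E\lambda(Z)$. For exponential errors,
$$f_r(y)=e^{r^2/2-y}\,\Phi(y/r-r),\qquad u_r'(y)=1-\lambda(y/r-r)/r .$$
Integration by parts in $\epsilon$ gives
$$I_\epsilon(r)=\mathbf Eu_r''(rZ+\epsilon)=\mathbf Eu_r'(rZ+\epsilon)-\mathbf Eu_r'(rZ)=-\mathbf Eu_r'(rZ).$$
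Therefore
$$\xi(r)/r=\mathbf E\big[\lambda(Z-r)+Z-r\big].$$
The function $x+\lambda(x)$ is strictly increasing, so $\xi(r)/r$ increases strictly to $\gamma$ as $r\downarrow0$. Hence $r_{\rm opt}(\kappa)>\kappa/\gamma$ and $r_{\rm opt}(\kappa)\sim\kappa/\gamma$. The comparison for $k\ge11$ follows from $\gamma<10/11$.

For uniform errors, symmetry and a change of variables give
$$\frac{\xi(r)}r=\int_{-\infty}^{1/r}\frac{[\phi(x)-\phi(x-2/r)]^2}{\Phi(x)-\Phi(x-2/r)}\,dx .$$
For $r\le1$ the integrand is at most $2\phi^2/\Phi$. By dominated convergence $\xi(r)/r\to\gamma$, and again $r_{\rm opt}(\kappa)\sim\kappa/\gamma$.

## Appendix: Reminders

**Information.** Relative entropy and mutual information obey data processing and are lower semicontinuous under weak convergence. For a fixed input law, mutual information is convex in the channel. For independent $\zeta_i$, we have $\sum_i{\rm MI}(\zeta_i;W)\le{\rm MI}(\boldsymbol\zeta;W)$. See ref. 18.

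**Gaussian Smoothing.** Let $\epsilon$ have finite variance, and put $y=rZ+\epsilon$ with $r>0$. Then $I_\epsilon$ is smooth, and
$$\frac d{dr}h(y)=rI_\epsilon(r),\qquad I_\epsilon'(r)=-2r\,\mathbf E\big[u_r''(y)^2\big],\qquad u_r''(y)=\frac1{r^2}-\frac{{\rm var}(\epsilon\mid y)}{r^4}.$$
The first formula is de Bruijn's identity. Ref. 19 gives equivalent statements in terms of the minimum mean-square error. If $\epsilon$ has a density, then $\xi(r)\to0$ as $r\to0$ (20).

**Symmetry and Convexity.** A self-decomposable law has a characteristic function with no zeros (13). So Eq. **1** determines the law of $\zeta$, and that law is symmetric when $f$ is even.

Marginals of log-concave functions are log-concave (Prékopa's theorem, ref. 21). If a function is even and nonincreasing in $|x|$, so is its convolution with an even unimodal density (Anderson's lemma, ref. 22). If a closed cone makes a finite-dimensional space a vector lattice, the cone is generated by a basis (Yudin's theorem, ref. 23).

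**Minimax Risk.** Suppose the errors have finite variance. Under squared error, the best equivariant estimator of $X_i'\beta_0$ is Pitman's, namely $Y_i-\mathbf E[\epsilon_i\mid W]$. Its constant risk $\mathbf E\,{\rm var}(\epsilon_i\mid W)$ is the limit of the Bayes risks for uniform priors on expanding cubes (24).

The same holds when the $i$th observation is withheld, the limit being infinite if $X_i'\beta_0$ is then unidentifiable. One sequence of priors serves for all $i$ and all $X$. Hence lower bounds on the average risk of equivariant rules are also minimax lower bounds for arbitrary rules.
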